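# An Optimal Horizon Extension for Admissible Potentials in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the admissible potential functions that Zhang and Chaudhuri introduced for online binary classification with mistakes and abstentions. Each such function is built for one horizon. We ask what a single potential, with horizon $t$ and initial value $n$, implies about longer horizons.

We give the exact worst-case answer for assumptions on the data that are closed under taking subsequences. A black-box algorithm that stores at most $t$ examples extends the potential to any horizon $T\ge t$. The new initial value is an explicit function of $t$, $n$ and $T$, and one hypothesis class shows that it is optimal for all $T$ at once. The sequential Sauer–Shelah lemma is the case $n=2^t-1$. We also characterize the possible sequences of least initial values, in terms of Harper's isoperimetric inequality. Each possible sequence is attained exactly by a class of partial hypotheses, and within a factor of 3 by an ordinary class.

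## 1 Introduction

When errors are expensive, an online classifier may be allowed to abstain, and its designer must balance abstentions against mistakes. Zhang and Chaudhuri [ZC16b] reduce this task to constructing *admissible potential functions*. These are weights on histories that are at least 1 on every feasible history and can be divided between the two labels of any new instance. A potential with horizon $T$ and initial value below $\binom{T}{\le k+1}$ yields a learner with at most $k$ mistakes and fewer than $T$ abstentions.

Their framework takes one potential per horizon as input, and the horizon it uses depends on the mistake budget and the noise level. Admissibility imposes no relation between different horizons. This suggests a question: if we hold a potential for just one horizon, how good a potential can we build for the others?

In this paper, we answer this question. First, we give an algorithm that extends any admissible potential to any longer horizon. Its guarantee is the best possible in terms of the two horizons and the initial value. For example, value $30$ at horizon $10$ yields value $3T$ at every horizon $T\ge 10$, and $3T$ cannot be improved. We need only that labels are binary and that subsequences of feasible sequences are feasible.

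Second, we determine which sequences $\varphi(0),\varphi(1),\dots$ arise as the least initial values under such an assumption. They are exactly the integer sequences with $\varphi(0)=1$ and
$$0\le \varphi(T+1)-\varphi(T)\le g_T(\varphi(T)),$$
where $g_T(n)$ is the largest number of interior points of an $n$-point subset of the $T$-dimensional cube.

**Related Work.** The model with a mistake budget is due to [SZB10]. For a hypothesis class without noise, $\varphi$ is the tree shattering coefficient of [ZC16a], also called the thicket shatter function [Bha21]. The sequential Sauer–Shelah lemma gives $\varphi(T)\le\binom{T}{\le d}$ for Littlestone dimension $d$ [BPS09, RST10, Bha21]; see [Wal22] for a refinement by leveled trees. The growth exponent of $\varphi$ is known to be an integer [Bha21]. If $\varphi(t)<\binom{t}{\le k+1}$, counting the transcripts of the learner of [ZC16b] gives $\varphi(T)\le 2^t\binom{T}{\le k}$. So the exponent implied by one value was already accessible. We obtain the exact bound for every value.

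When there is only one instance, feasible sequences are binary words. Our growth inequality is then essentially the shadow theorem for the subword order [DD97, AC97], which has the same extremal sets. That theorem does not cover adaptively chosen instances. Our main tool is Harper's theorem [Har66]. The form of our characterization is modeled on Macaulay's theorem on Hilbert functions [Mac27].

In the batch setting, the consequences of one value of the VC growth function are studied in [BR95, BG19]. To our knowledge no exact general answer is known there, and the behavior is different. The empty set, vertices and edges of an infinite complete bipartite graph give at most 9 patterns on any 4 points, yet have quadratic growth. In contrast, our results show that $\varphi(4)\le 9$ forces $\varphi(T)\le 2T+1$ for $T\ge4$.

## 2 Algorithm

### 2.1 Setting

In each round the learner sees an instance $x$ from a nonempty domain, predicts $-1$, $+1$ or $\perp$ (abstain), and then sees a label $y\in\{-1,+1\}$. It has a $(k,d)$-SZB bound if it makes at most $k$ mistakes and $d$ abstentions on every feasible sequence. We write $[t]=\{1,\dots,t\}$ and $\binom{t}{\le j}=\sum_{i=0}^j\binom ti$. The empty sequence is $\epsilon$, and $S\circ z$ is the sequence $S$ followed by the example $z$.

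**Assumption 1 (Heredity).** *The empty sequence is feasible, and every subsequence of a feasible sequence is feasible.*

Such families are called pattern classes in [MSTY23]. The main example is the *$l$-mistake assumption*, under which a sequence is feasible if some hypothesis of a nonempty class $\mathcal H$ errs on it at most $l$ times. Another is realizability by *partial* hypotheses [AHHM21], which must be defined and correct on the whole sequence. Classes are ordinary (not partial) and $l=0$ unless we say otherwise.

**Definition 1** (after [ZC16b]). *A nonnegative function $\Phi$ on sequences of length at most $T$ is an* admissible potential with horizon $T$ *if the following hold.*

1. *Lower bound: $\Phi(S)\ge1$ for every feasible $S$.*
2. *Divisibility: $\Phi(S)\ge\Phi(S\circ(x,-1))+\Phi(S\circ(x,+1))$ for all $x$ and all $S$ with $|S|<T$.*

*Its* value *is $\Phi(\epsilon)$.*

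The restriction to feasible $S$ is implicit in the examples of [ZC16b]. We allow $\Phi$ to depend on the order of $S$.

By backward induction there is a pointwise least admissible potential. It is the indicator of feasibility when $|S|=T$, and otherwise
$$\Phi^*(S)=\max\Big\{I(S\text{ is feasible}),\ \max_x\sum_y\Phi^*(S\circ(x,y))\Big\}.$$
Let $\varphi(T)$ be its value. A *query rule* chooses each instance as a function of the earlier labels. Unrolling the recursion gives the following.

**Fact 1.** *$\varphi(T)$ is the largest number of feasible transcripts of one query rule that have length at most $T$ and of which none is a prefix of another. For an ordinary class with $l=0$, it is the largest number of distinct length-$T$ transcripts that the hypotheses produce under one rule.*

In particular, $\varphi$ is nondecreasing and integer-valued, and $1\le\varphi(T)\le2^T$.

### 2.2 Algorithmic Framework

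We first put values at different horizons on a common scale. The *simplicial order* on finite sets of positive integers is defined by
$$B\prec A\iff |B|<|A|,\ \text{ or }\ |B|=|A|\text{ and }\min(A\triangle B)\in B .$$
We add a top element $\infty$. An *index* is a finite set or $\infty$, and the indices are well-ordered by $\prec$. Define
$$P_A(T)=|\{B\subseteq[T]:B\prec A\}| .$$
This is nondecreasing in $A$. We have $P_\emptyset(T)=0$, $P_\infty(T)=2^T$, and $P_A(T)\ge1$ whenever $A\ne\emptyset$.

Let $\mathcal A_t$ consist of $\infty$ and the subsets of $[t]$. The map $A\mapsto P_A(t)$ is an increasing bijection from $\mathcal A_t$ to $\{0,\dots,2^t\}$. For real $v\ge0$, let $\langle v\rangle_t$ be the index $A\in\mathcal A_t$ with $P_A(t)=\min\{\lfloor v\rfloor,2^t\}$.

For nonempty $A\subseteq[T]$, Appendix A.1 shows that
$$P_A(T)=\sum_{i=1}^{\max A}\binom{T-i}{\le j_i},\qquad j_i=|\{a\in A:a\ge i\}|-1. \tag{1}$$
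This is a polynomial in $T$ of degree $\kappa=|A|-1$, with leading coefficient $(\min A)/\kappa!$.

Algorithm 1 shows the given potential only a subsequence $M$ of the data. Storing an example may lower the potential, but it uses up one of the $t$ available steps. The index decides whether this exchange is worthwhile.

**Algorithm 1: Horizon Extension**

1. **Input:** an admissible potential $\Phi$ with horizon $t$, a horizon $T\ge t$, and a sequence $S=(z_1,\dots,z_c)$ with $c\le T$.
2. For $|M|\le t$, define $\operatorname{ind}(M)=\langle\Phi(M)\rangle_{t-|M|}$.
3. Initialize $M\leftarrow\epsilon$.
4. **For** $i=1,\dots,c$:
   - **if** $t-|M|=T-i+1$, set $M\leftarrow M\circ z_i$;
   - **else if** $|M|<t$ and $\operatorname{ind}(M\circ z_i)\prec\operatorname{ind}(M)$, set $M\leftarrow M\circ z_i$.
5. **Output** $\Psi(S)=P_{\operatorname{ind}(M)}(T-c)$.

The algorithm runs online and evaluates $\Phi$ at most once per new example. If $\Phi(\epsilon)<2^t$, the remaining work is $\mathrm{poly}(t)$ arithmetic operations per example.

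### 2.3 Extremal Potential Functions

Identify a finite set $B$ with the hypothesis on the positive integers that predicts $+1$ exactly on $B$. A nonempty family of such sets is *shifted* if it is closed under deleting an element, and under replacing an element by a smaller positive integer not in the set.

**Lemma 1.** *A shifted class $\Delta$ has $\varphi(T)=|\{B\in\Delta:B\subseteq[T]\}|$ for all $T$.*

Both operations move a set earlier in the simplicial order. So for every index $A\neq\emptyset$, the class $\mathcal H_A=\{B:B\prec A\}$ is shifted and has $\varphi=P_A$.

**Example 1: Finite Classes.** If $1\le n\le t$, then $\langle n\rangle_t=\{n\}$, and $P_{\{n\}}(T)=n$ for $T\ge t$.

**Example 2: Binomial Potential.** A class has Littlestone dimension at most $d$ exactly when $\varphi(d+1)\le2^{d+1}-1$. This value has index $[d+1]$, and $P_{[d+1]}(T)=\binom T{\le d}$.

**Example 3: Intermediate Values.** We have $\langle30\rangle_{10}=\{3,6\}$ and $\langle 9\rangle_4=\{2,4\}$. By (1), the corresponding polynomials are $3T$ and $2T+1$. A class with $\varphi(10)\le30$ can have Littlestone dimension 4, so Example 2 alone would give a quartic bound.

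### 2.4 Performance Guarantees

Assumption 1 is in force throughout. All proofs are in the appendix.

**Theorem 1 (Extension).** *Let $\Phi$ be an admissible potential with horizon $t$, and let $A=\langle\Phi(\epsilon)\rangle_t$. For every $T\ge t$, Algorithm 1 computes an admissible potential with horizon $T$ and value $P_A(T)$.*

**Theorem 2 (Optimality).** *Let $1\le n\le2^t$ be an integer, and let $A=\langle n\rangle_t$.*

1. *If $\varphi(t)\le n$, then $\varphi(T)\le P_A(T)$ for all $T\ge t$. The class $\mathcal H_A$ attains equality for all $T\ge t$.*
2. *For $T>t$ and an integer $m$, some finite class has $\varphi(t)=n$ and $\varphi(T)=m$ if and only if $n\le m\le P_A(T)$.*

**All Horizons.** View the subsets of $[t]$ as the vertices of a cube, adjacent when they differ in one element. The *interior* $\operatorname{int}F$ of a vertex set $F$ consists of the members of $F$ whose neighbors all lie in $F$. Let $g_t(n)=\max_{|F|=n}|\operatorname{int}F|$.

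**Theorem 3 (Characterization).** *For an integer sequence $f(0),f(1),\dots$, the following are equivalent.*

1. *$f=\varphi$ for some family of feasible sequences satisfying Assumption 1.*
2. *$f=\varphi$ for some class of partial hypotheses.*
3. *$f(0)=1$, and $0\le f(T+1)-f(T)\le g_T(f(T))$ for all $T\ge0$.*

*If these hold, then some ordinary class has $f(T)/2<\varphi(T)<3f(T)$ for all $T$.*

Ordinary classes cannot always match $f$ exactly. If such a class has more than $\varphi(T)$ members, then two of them share a transcript under an optimal rule, and one more query separates them. So $\varphi$ increases strictly until it becomes constant. This excludes $1,2,4,4,5,5,\dots$, which satisfies condition 3.

**Corollary 1.** *The possible tails of $\varphi$ are exactly $2^T$ and the polynomials (1). That is, $\varphi(T)=P_A(T)$ for all large $T$ for a unique index $A\ne\emptyset$, and every such index occurs for an ordinary class.*

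For instance, $cT+b$ with $c>0$ is a possible tail exactly when $b$ and $c$ are integers and $b\ge1-\binom c2$.

**Mistakes and Abstentions.** One potential for the realizable case also serves every noise level.

**Theorem 4.** *Suppose $\mathcal H$ has an admissible potential for $l=0$ with horizon $t$ and value $n<2^t$. Let $A=\langle n\rangle_t$, $\kappa=|A|-1$ and $a=\min A$. Under the $l$-mistake assumption, the following hold.*

1. *Every horizon $T\ge t$ has an admissible potential of value $P_A(T)\binom T{\le l}$. For $\mathcal H_A$, with $A$ and $l$ fixed, this is optimal up to a factor $1+O(1/T)$.*
2. *For every $k\ge\kappa+l$, some learner has a $(k,T_0)$-SZB bound, where*
$$T_0=\max\Big\{t,\ \Big\lceil(k+1)\big((a+1)e^{2k+2}\big)^{1/(k+1-\kappa-l)}\Big\rceil\Big\}.$$
3. *For $\mathcal H_A$ and $k<\kappa+l$, no deterministic learner has a $(k,d)$-SZB bound with $d$ finite.*

Here $\kappa$ plays the role that the Littlestone dimension plays in the bounds of [ZC16a, ZC16b] for infinite classes. It can be smaller, as Example 3 shows.

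## 3 Conclusions and Future Work

For binary labels and hereditary assumptions, one admissible potential supplies potentials for all longer horizons, and the isoperimetry of the cube determines the worst-case cost exactly. We leave three questions open.

1. Which sequences $\varphi$ are attained exactly by ordinary classes?
2. What is the optimal extension for three or more labels? The analogous subword problem has no nested solution [Lec04].
3. What is the optimal abstention bound in Theorem 4? We have shown optimality only for the leading term of the potential and for the range of mistake budgets.

## A Proofs

### A.1 Formula (1) and Lemma 1

*Proof of (1).* Let $A'=\{a-1:a\in A,\ a>1\}$. Split the sets $B\subseteq[T]$ according to whether they agree with $A$ on membership of the element 1.

Among those that agree, $P_{A'}(T-1)$ precede $A$. A set that disagrees precedes $A$ exactly when $|B\setminus\{1\}|\le|A|-1$. Hence
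$$P_A(T)=\binom{T-1}{\le|A|-1}+P_{A'}(T-1),$$
and (1) follows by induction on $\max A$. ∎

The same recursion computes $A=\langle n\rangle_t$ for integers $n<2^t$. The size of $A$ is determined by $\binom t{\le|A|-1}\le n<\binom t{\le|A|}$. We then find $A'$ recursively, and $1\in A$ exactly when $|A'|<|A|$.

*Proof of Lemma 1.* Querying $1,\dots,T$ gives the lower bound.

For the upper bound we construct a potential. If $S$ gives some instance both labels, set $\Phi(S)=0$. Otherwise, let $R$ be the set of instances labeled $+1$ in $S$. Let $U$ consist of the $T-|S|$ smallest positive integers not occurring in $S$, and set
$$\Phi(S)=|\{C\subseteq U:R\cup C\in\Delta\}|.$$
This has the claimed value. If $S$ is feasible, then $R\in\Delta$, so $\Phi(S)\ge1$.

Divisibility is trivial if $S$ gives some instance both labels. Otherwise, let $u=\max U$ and consider the next instance $x$.

- If $x$ occurs in $S$, one label gives potential 0, and the other only removes $u$ from $U$.
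- If $x\in U$, the two labels partition the counted sets $C$.
- Otherwise $x>u$. The label $-1$ counts the sets $C$ that avoid $u$. The label $+1$ counts the sets $C\subseteq U\setminus\{u\}$ with $R\cup C\cup\{x\}\in\Delta$. Since $\Delta$ is shifted, each of these has $R\cup C\cup\{u\}\in\Delta$.

In each case the two potentials sum to at most $\Phi(S)$. ∎

### A.2 The Splitting Inequality

Let $I_t(n)$ consist of the first $n$ subsets of $[t]$ in the simplicial order. For a vertex set $G$, let $N[G]$ be $G$ together with all its neighbors.

**Harper's Theorem** [Har66]. *Every family $G$ of subsets of $[t]$ satisfies $|N[G]|\ge|N[I_t(|G|)]|$.*

The interior of $F$ is the complement of $N[F^c]$. The map $B\mapsto[t]\setminus B$ is an automorphism of the cube that reverses $\prec$, so final segments also minimize $|N[\cdot]|$. It follows that
$$g_t(n)=|\operatorname{int}I_t(n)|.$$
In particular, $g_t$ is nondecreasing and $g_t(n)\le n$. Put $E_t(n)=n+g_t(n)$.

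**Lemma 2.** *Let $A\in\mathcal A_t$ and $n=P_A(t)$. Then $\operatorname{int}I_t(n)$ is an initial segment, and $P_A(t+1)=E_t(n)$.*

*Proof.* The case $A=\infty$ is immediate. For $A\subseteq[t]$, we show that
$$\operatorname{int}I_t(n)=\{B\subseteq[t]:B\cup\{t+1\}\prec A\}.\tag{2}$$
This proves both claims, because the right side is an initial segment of size $P_A(t+1)-P_A(t)$.

The set $B=[t]$ belongs to neither side of (2). For any other $B$, let $u=\max([t]\setminus B)$. The last member of $N[\{B\}]$ is $B\cup\{u\}$, so $B$ is interior exactly when $B\cup\{u\}\prec A$. Since $B\cup\{u\}\prec B\cup\{t+1\}$, it remains to exclude
$$B\cup\{u\}\prec A\preceq B\cup\{t+1\}.$$

Such an $A$ has size $|B|+1$. It agrees with $B$ on $[u-1]$, since otherwise it would precede both outer sets or follow both. As $B$ contains $u+1,\dots,t$, the set $A$ must have $t-u+1$ elements in $\{u,\dots,t\}$. Thus $A=B\cup\{u\}$, a contradiction. ∎

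**Lemma 3.** *Let $s\ge1$. Let $a_0,a_1,a$ be integers with $0\le a_0,a_1\le2^{s-1}$ and $a_0+a_1\le a\le2^s$. Then*
$$\min\{E_{s-1}(a_0),a\}+\min\{E_{s-1}(a_1),a\}\le E_s(a).$$

*Proof.* Let $q_i=g_{s-1}(a_i)$ and $b=a_0+a_1$. Consider the family
$$F=I_{s-1}(a_0)\cup\{B\cup\{s\}:B\in I_{s-1}(a_1)\},$$
which has size $b$. In the half of the cube indexed by $i$, its interior is a copy of
$$\big(\operatorname{int}I_{s-1}(a_i)\big)\cap I_{s-1}(a_{1-i}).$$
By Lemma 2, this is an intersection of two initial segments, so it has size $\min\{q_i,a_{1-i}\}$. Therefore
$$\sum_i\min\{a_i+q_i,b\}=b+\sum_i\min\{q_i,a_{1-i}\}=b+|\operatorname{int}F|\le E_s(b).$$
This is the claim for $a=b$.

For general $a$, assume $a_1\le a_0$ by symmetry. Then $E_{s-1}(a_1)\le2a_1\le b$, so raising $b$ to $a$ leaves the second minimum unchanged. The first minimum grows by at most $a-b$. The right side grows by at least $a-b$, because $g_s$ is nondecreasing. ∎

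**Lemma 4 (Splitting).** *Let $s\ge1$, $A\in\mathcal A_s$ and $B_0,B_1\in\mathcal A_{s-1}$. Suppose that*
$$P_{B_0}(s-1)+P_{B_1}(s-1)\le P_A(s).\tag{3}$$
*Let $C_i$ be the earlier of $A$ and $B_i$. Then for all $r>s$,*
$$P_{C_0}(r-1)+P_{C_1}(r-1)\le P_A(r).$$

*Proof.* Apply Lemma 3 with $a_i=P_{B_i}(s-1)$ and $a=P_A(s)$. By Lemma 2, we have $E_s(a)=P_A(s+1)$ and
$$\min\{E_{s-1}(a_i),a\}=\min\{P_{B_i}(s),P_A(s)\}=P_{C_i}(s).$$
This proves the case $r=s+1$.

Now $C_0,C_1\in\mathcal A_s$ and $A\in\mathcal A_{s+1}$. So the hypotheses hold again with $s+1$ in place of $s$ and $C_i$ in place of $B_i$. The earlier of $A$ and $C_i$ is still $C_i$, and induction completes the proof. ∎

### A.3 Proof of Theorem 1

After $i$ examples, the algorithm satisfies $0\le t-|M|\le T-i$. Indeed, this holds initially, an example is stored whenever the upper inequality is tight, and none is stored when $|M|=t$. By definition, $\Psi(\epsilon)=P_A(T)$.

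*Lower bound.* If $S$ is feasible, so is its subsequence $M$. Then $\Phi(M)\ge1$, so $\operatorname{ind}(M)\ne\emptyset$ and $\Psi(S)\ge1$.

*Divisibility.* Fix an instance $x$ and a sequence $S$ with $r=T-|S|\ge1$. Let $M$ be the stored subsequence, $s=t-|M|$ and $D=\operatorname{ind}(M)$.

If $s=0$, the next example is not stored, and $D\in\{\emptyset,\infty\}$. For both of these indices, $2P_D(r-1)=P_D(r)$.

If $s\ge1$, let $B_0=\operatorname{ind}(M\circ(x,-1))$ and $B_1=\operatorname{ind}(M\circ(x,+1))$. The integer $P_{B_0}(s-1)+P_{B_1}(s-1)$ is at most $2^s$, and it is at most $\Phi(M)$ by the divisibility of $\Phi$. So (3) holds with $D$ in place of $A$. There are two cases.

- If $s=r$, the next example is stored under either label, and (3) is the required inequality.
- If $s<r$, the two possible new indices are $\min\{D,B_0\}$ and $\min\{D,B_1\}$. Lemma 4 gives the required inequality. ∎

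### A.4 Proof of Theorem 2

For part 1, apply Theorem 1 to the least potential with horizon $t$, whose value has index at most $A$. Equality for $\mathcal H_A$ follows from Lemma 1. Together with the monotonicity of $\varphi$, this also proves necessity in part 2.

For sufficiency, start with the shifted class $I_T(m)$. All its members precede $A$, so Lemma 1 gives $\varphi(t)\le n$ and $\varphi(T)=m$. Add $t$ new instances on which every hypothesis predicts $-1$. This does not change $\varphi$.

Now alter the predictions on the new instances, one hypothesis at a time, until $n$ hypotheses have distinct patterns there. This is possible because $n\le\min\{m,2^t\}$. Throughout the process $\varphi(T)=m$, since the instances $1,\dots,T$ separate all $m$ hypotheses.

By Fact 1, each alteration changes $\varphi(t)$ by at most 1. It starts at most $n$ and ends at least $n$, so at some stage it equals $n$. ∎

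### A.5 Proof of Theorem 3 and Corollary 1

Condition 2 clearly implies condition 1. Condition 1 implies condition 3 by Theorem 2 and Lemma 2.

Assume condition 3. By induction, $1\le f(T)\le2^T$. Put $A_T=\langle f(T)\rangle_T$. Lemma 2 gives
$$P_{A_{T+1}}(T+1)=f(T+1)\le P_{A_T}(T+1).$$
Both indices lie in $\mathcal A_{T+1}$, so
$$A_0\succeq A_1\succeq A_2\succeq\cdots.\tag{4}$$

*Partial classes.* Let $\varphi_t$ be the least-value function of the shifted class $I_t(f(t))$. By Lemma 1 and (4),

- $\varphi_t(T)=f(t)\le f(T)$ for $T\ge t$;
- $\varphi_t(T)=P_{A_t}(T)\le P_{A_T}(T)=f(T)$ for $T\le t$.

Equality holds when $t=T$, so $\max_t\varphi_t(T)=f(T)$.

Place these classes on disjoint copies of the domain, leave each hypothesis undefined outside its own copy, and take the union. The first instance of a query rule selects one copy, and all feasible transcripts stay in that copy. By Fact 1, the union has $\varphi=\max_t\varphi_t=f$. This proves condition 2.

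*Ordinary classes.* For each $j\ge0$ such that $f$ reaches at least $2^j$, let
$$t_j=\min\{T:f(T)\ge2^j\},\qquad \Gamma_j=I_{t_j}(2^j).$$
The union $\Gamma=\bigcup_j\Gamma_j$ is shifted. By Lemma 1, its $\varphi(T)$ counts its members contained in $[T]$.

Fix $T$, and choose $J$ with $2^J\le f(T)<2^{J+1}$. Since $t_J\le T$, we have $\varphi(T)\ge2^J>f(T)/2$.

The families $\Gamma_j$ with $j\le J$ have fewer than $2^{J+1}\le2f(T)$ members in total. If $j>J$, then $t_j>T$, and every member of $\Gamma_j$ precedes $A_{t_j}\preceq A_T$. So these later families together contain at most $P_{A_T}(T)=f(T)$ subsets of $[T]$. Hence $\varphi(T)<3f(T)$. ∎

*Proof of Corollary 1.* Apply (4) to $f=\varphi$. The indices are well-ordered, so $A_T$ is eventually constant. If $A\prec A'$, then $P_A(T)<P_{A'}(T)$ once $A\subseteq[T]$, which gives uniqueness. The classes $\mathcal H_A$ realize all indices $A\neq\emptyset$. ∎

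### A.6 Proof of Theorem 4

*Part 1.* Let $\Psi$ be the potential from Theorem 1. We combine it with binomial weights [CFHW96], as in Example 3 of [ZC16b]. Define
$$\Theta(S)=\sum_{S'}\Psi(S')\binom{T-|S|}{\le l-\delta(S,S')}.$$
Here $S'$ ranges over the relabelings of $S$, and $\delta$ counts the changed labels. Terms with $\delta>l$ vanish.

If $S$ satisfies the $l$-mistake assumption, a realizable relabeling contributes at least 1. Divisibility follows from that of $\Psi$ and the identity
$$\binom{r-1}{\le j}+\binom{r-1}{\le j-1}=\binom r{\le j}.$$
The value is $P_A(T)\binom T{\le l}$.

For the lower bound on $\mathcal H_A$, let $T$ be large and put $T'=T-\kappa-1-l$. Query $1,\dots,T'$ in order, and repeat a query once whenever its first label is $+1$.

Choose $B\in\mathcal H_A$ with $B\subseteq[T']$, and $L\subseteq[T']\setminus B$ with $|L|\le l$. Label according to $B$, except that the first query of each element of $L$ receives $+1$. Since $|B|\le\kappa+1$, this feasible transcript has length at most $T$. Distinct pairs $(B,L)$ give distinct complete runs of the rule. By Fact 1,
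$$\varphi(T)\ge P_A(T')\binom{T'-\kappa-1}{\le l}=\big(1-O(1/T)\big)\,P_A(T)\binom T{\le l}.$$

*Part 2.* Put $K=k+1$ and $T=T_0$, so that $T\ge K$. A set preceding $A$ either has size at most $\kappa$, or has size $\kappa+1$ and least element at most $a$. Thus $P_A(T)\le(a+1)\binom T{\le\kappa}$. For every $j\ge0$ we also have
$$(K/T)^j\binom T{\le j}\le(1+K/T)^T\le e^K.$$
By the choice of $T_0$,
$$\Theta(\epsilon)\le(a+1)e^{2K}(T/K)^{\kappa+l}\le(T/K)^K<\binom T{\le K}.$$

We now apply the Generalized Weighted Majority rule of [ZC16b], and include its analysis for completeness. Let $S$ list the rounds with a mistake or an abstention, let $r=T-|S|$, and let $m$ be the remaining mistake budget. Predict a label $y$ with
$$\Theta(S\circ(x,-y))<\binom{r-1}{\le m},$$
and abstain if there is none. (The threshold printed in [ZC16b] has $m-1$ in place of $m$.)

The inequality $\Theta(S)<\binom r{\le m+1}$ holds initially. A mistake preserves it by the choice of $y$. An abstention preserves it because, by divisibility, the new potential is at most
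$$\Theta(S)-\binom{r-1}{\le m}<\binom{r-1}{\le m+1}.$$
Since $\Theta(S)\ge1$, the inequality forces $m\ge0$ and $r\ge1$. So the learner makes at most $k$ mistakes and fewer than $T$ abstentions.

*Part 3.* The class $\mathcal H_A$ contains all sets of size at most $\kappa$, so the argument of [ZC16a] applies. Present $1,2,\dots$, and give the label $+1$ exactly when the learner predicts $-1$. Every round is then a mistake or an abstention.

Up to and including the $(k+1)$-st mistake, there are at most $k+1\le\kappa+l$ positive labels, so the sequence is feasible. A learner that guarantees at most $k$ mistakes therefore abstains without bound. ∎
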